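# Repairing non-monotone ordinal data sets with the least worst-case amplification of label noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relabeling makes an ordinal data set monotone, but it may also increase the number of wrong labels. This paper determines how much of an increase is unavoidable when the true labels are monotone and the noise is arbitrary. Every algorithm that minimizes the number of changes has worst-case factor 2. For randomized algorithms and the expected number of wrong labels, we find the best possible factor exactly, for every number $C$ of classes. It is about 1.156 for three classes, equals $(6+2\sqrt2)/7$ for four, and tends to $3/2$. The lower bound needs only one attribute, and a polynomial algorithm attains it on all partial orders. A second algorithm, which solves one maximum flow problem, attains any factor $\alpha\in[3/2,2]$ while making in expectation at most $\alpha^2/(4\alpha-4)$ times the minimum number of changes. Among guarantees that hold for all $C$, this trade-off is optimal.

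## 1 Introduction

In many ordinal classification problems, such as the rating of loan applications, better attribute values should never lead to a lower class. Recorded data often break this rule, and a common remedy is to change class labels until the data set is monotone. The purpose is to remove noise. However, when two instances contradict each other, the data do not tell which of them is wrong. A repair may overwrite the correct label and leave the incorrect one in place. We therefore ask how many wrong labels there can be after the repair for each wrong label before it. The worst-case value of this ratio will be called the *amplification* of the repair method.

Three lines of earlier work bear on this question. The first minimizes the number of changed labels. Feelders et al. [5] and Rademaker et al. [13] do this by network flows, the Antichain algorithm of Pijls and Potharst [12] confines the work to the violation graph, and Stout [14] uses secondary objectives to choose among the optimal solutions. The triangle inequality bounds the amplification of all these methods by 2. We will see that no choice among the optimal solutions improves this bound.

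The second line concerns convex losses. Chernozhukov et al. [2] show that sorting an estimate never increases its $L_p$-distance to a monotone target. For two classes the same exchange argument gives amplification 1. It does not extend to the number of errors with three or more classes. In that case even the most probable class need not be monotone when the class distributions are; see Kotłowski and Słowiński [11].

The third line uses randomization and the minimax theorem. Derakhshan et al. [4], building on [3], construct random vertex covers that waste few vertices relative to an unknown cover. Applied to the violation graph, their argument yields the existence of a repair with amplification $3/2$. Blanc [1] uses randomized hypotheses to obtain optimal errors for learning binary concepts under adversarial noise. We use the minimax theorem as these papers do, and we claim neither the bare bound $3/2$ nor the two-class case as new.

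Our results are the following.

1. A staircase example gives an explicit lower bound $\alpha_C$ on the amplification of every randomized method with $C$ classes.
2. The Quantile algorithm attains $\alpha_C$ in polynomial time. Since $\alpha_C<3/2$, it improves on the above bounds for every $C\ge3$.
3. The Biased Antichain algorithm has the same runtime bound as the Antichain algorithm. It attains the best trade-off between amplification and number of changes that is possible uniformly in $C$. For instance, amplification $3/2$ costs at most one eighth more changes than the minimum, in expectation.

For even $C\ge 4$ the optimal amplification is

$$\alpha_C=1+\frac{1}{2\,(2-2^{2/C})^{-C/2}-2}.$$

For odd $C$ it is given by the minimum of a convex function of one variable. Some rounded values are:

| $C$ | 2 | 3 | 4 | 5 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_C$ | 1 | 1.156 | 1.261 | 1.303 | 1.341 | 1.404 | 1.5 |

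Section 2 contains the definitions and treats the existing methods. The staircase example is the subject of Section 3, and the two algorithms follow in Sections 4 and 5. Section 6 discusses their runtimes, and Section 7 lists some open questions.

## 2 Monotone data sets and amplification

A data set consists of a set $S$ of $n$ instances, a reflexive and transitive relation $\le$ on $S$, and a labeling $f:S\to\{1,\dots,C\}$, where $C\ge2$. Instances with equal attribute values are allowed. A labeling $g$ is *monotone* if $x\le y$ implies $g(x)\le g(y)$. We write $d(f,g)$ for the number of instances on which $f$ and $g$ differ.

**Definition 1** *A repair rule assigns to each data set a monotone labeling $f'$, possibly at random. Its amplification is the least $\alpha$, and its change ratio is the least $\beta$, such that*

$$\mathbb E\,d(f',g)\le\alpha\,d(f,g),\qquad \mathbb E\,d(f',f)\le\beta\,d(f,g)$$

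*for every data set and every monotone labeling $g$.*

In the first inequality $g$ plays the role of the unknown true labeling. Nothing is assumed about the noise, except that $f$ and $g$ are fixed before the rule makes its random choices. Change ratio 1 means that the number of changes is minimal.

**Theorem 1**
*a) Every rule with change ratio 1 has amplification exactly 2.*
*b) If $C\ge3$, every deterministic rule has amplification at least 2.*

**Proof** a) The triangle inequality gives the upper bound. For the lower bound, take a chain of $N$ instances with label 2 followed by $N+1$ instances with label 1. The only repair with at most $N$ changes is the constant 1. If $g$ is the constant 2, the number of wrong labels rises from $N+1$ to $2N+1$. Let $N\to\infty$.

b) Take a chain of two instances with $f=(2,1)$. The monotone labelings $(1,1)$, $(2,2)$ and $(2,3)$ are at distance 1 from $f$. Amplification below 2 requires $f'$ to be within distance 1 of all three. The last two force its first label to be 2, and then $(1,1)$ forces its second label to be 1. So $f'$ is not monotone. □

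We now define the optimal constant. For $j>0$ and $0\le u\le1$, put

$$\psi_j(u)=(2-u^{-1/j})^{-j}\ \text{ if } u>2^{-j},\qquad \psi_j(u)=\infty\ \text{ otherwise.}$$

**Definition 2** *Let*

$$m_C=\min\{\psi_j(u)+\psi_{C-j}(1-u)\mid j\in\{1,\dots,C-1\},\ 0\le u\le1\},\qquad \alpha_C=1+\frac1{m_C-2}. \tag{1}$$

Note that $m_2=\infty$, so $\alpha_2=1$. For $C\ge3$ the minimum is finite.

**Lemma 1**
*a) If $r_1,\dots,r_j\in[1,2)$ have product $1/u$, then $\prod_i(2-r_i)^{-1}\ge\psi_j(u)$.*
*b) The minimum in (1) is attained with $j=\lfloor C/2\rfloor$, and for even $C$ with $u=1/2$.*
*c) $\alpha_C<3/2$, and $\alpha_C=3/2-2(\ln2)^2/C+O(C^{-2})$.*

**Proof** The function $\chi(t)=-\ln(2-e^t)$, taken to be $\infty$ for $t\ge\ln2$, is nondecreasing and convex. We have $\ln\psi_j(u)=j\chi(\Lambda/j)$ with $\Lambda=\ln(1/u)$. Part a) is Jensen's inequality for $\chi$.

The function $j\chi(\Lambda/j)$ is the perspective of $\chi$, so it is jointly convex in $(j,\Lambda)$. It is nondecreasing in $\Lambda$, and $\Lambda$ is convex in $u$. Hence the sum in (1) is jointly convex in the real variables $(j,u)$. It is also invariant under $(j,u)\mapsto(C-j,1-u)$. This gives b), as well as

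$$2\psi_{C/2}(\tfrac12)\le m_C\le\psi_{\lfloor C/2\rfloor}(\tfrac12)+\psi_{\lceil C/2\rceil}(\tfrac12).$$

Since $\chi(t)>t$ for $t>0$, we get $m_C>4$. Since $\chi(t)=t+t^2+O(t^3)$, we get $m_C=4+8(\ln2)^2/C+O(C^{-2})$. Part c) follows. □

## 3 A staircase example

Let $C\ge3$, let $(j,u)$ attain the minimum in (1), and put $l=C-j$. Define

$$r=u^{-1/j}\in(1,2),\qquad u_i=r^{-i},\qquad p_i=u_{i-1}-u_i=(r-1)u_i .$$

The $p_i$ decrease, and $p_1+\dots+p_j=1-u$. For a large number $N$, let

$$W_i=Nr^i(2-r)^{i-j-1}\quad(1\le i\le j),\qquad W_{j+1}=0,\qquad w_i=W_i-W_{i+1}.$$

Each $w_i$ is positive, because $r(2-r)<1$. Define $p'_i$ and $w'_i$ in the same way, with $(l,1-u)$ in place of $(j,u)$.

The data set is a chain of distinct instances, divided into consecutive blocks as follows. Block $X_i$ has $\lceil w_i\rceil$ instances and block $Y_i$ has $\lceil w'_i\rceil$.

| block | $X_1$ | $X_2$ | $\cdots$ | $X_j$ | $Y_l$ | $\cdots$ | $Y_2$ | $Y_1$ |
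|---|---|---|---|---|---|---|---|---|
| label $f$ | $2$ | $3$ | $\cdots$ | $j+1$ | $j$ | $\cdots$ | $C-2$ | $C-1$ |

So the labels form a staircase with a single step down. For $C=4$ they are $2,3,2,3$, and the block sizes approach the proportions $1:(2+2\sqrt2):(2+2\sqrt2):1$.

The true labeling $g$ is drawn at random:

- With probability $p_i$, for $1\le i\le j$, the blocks $X_i,\dots,X_j$ have true label $i$.
- With probability $p'_i$, for $1\le i\le l$, the blocks $Y_i,\dots,Y_l$ have true label $C+1-i$.

In either case $g=f$ on the remaining blocks. These $C$ labelings are monotone, and their probabilities sum to $(1-u)+u=1$. In the next lemma, $O(1)$ terms are bounded in terms of $C$ alone.

**Lemma 2**
*a) $\mathbb E\,d(f,g)=N(m_C-2)+O(1)$.*
*b) Every monotone labeling $h$ satisfies $\mathbb E\,d(h,g)-\mathbb E\,d(f,g)\ge N-O(1)$.*

**Proof** a) Up to rounding, the $X$-blocks contribute

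$$\sum_{i=1}^jp_iW_i=N\sum_{i=1}^j\big((2-r)^{i-j-1}-(2-r)^{i-j}\big)=N(\psi_j(u)-1).$$

Likewise the $Y$-blocks contribute $N(\psi_l(1-u)-1)$.

b) Let $x\in X_i$. Its true label is $c$ with probability $p_c$ for each $c\le i$, and it is $f(x)=i+1$ with probability $u_i$. The contribution of $x$ to the difference in b) is therefore

$$u_i-\Pr(g(x)=h(x))\ \ge\ (u_i-p_i)\,[h(x)\le i]-\sum_{t<i}(p_t-p_{t+1})\,[h(x)\le t], \tag{2}$$

where square brackets denote indicators. Indeed, equality holds if $h(x)\le i$. Otherwise the right side is zero and the left side is nonnegative.

Let $e_t$ be the fraction of $X_t$ on which $h\le t$. If $t<i$ and $h(x)\le t$, then $e_t=1$ by monotonicity. So $[h(x)\le t]\le e_t$ for $t<i$. Summing (2) over the $X$-blocks gives at least

$$\sum_{t=1}^je_t\big(w_t(u_t-p_t)-(p_t-p_{t+1})W_{t+1}\big)-O(1).$$

Since $u_t-p_t=(2-r)u_t$ and $u_t-p_{t+1}=u_{t+1}$, the coefficient of $e_t$ equals

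$$(2-r)u_tW_t-u_{t+1}W_{t+1}.$$

This is $0$ for $t<j$ and $N$ for $t=j$. Thus the $X$-blocks contribute at least $Ne_j-O(1)$.

Symmetrically, the $Y$-blocks contribute at least $Ne'-O(1)$, where $e'$ is the fraction of $Y_l$ on which $h\ge j+1$. If $e_j<1$, some instance of $X_j$ has $h\ge j+1$, and hence $e'=1$. So $e_j+e'\ge1$ in all cases. □

**Theorem 2** *Every repair rule for $C$ classes has amplification at least $\alpha_C$. This holds even on data sets with one attribute and distinct attribute values.*

**Proof** For $C\ge3$, apply the rule to the staircase and draw $g$ independently of $f'$. If the amplification is $\alpha$, then $\mathbb E\,d(f',g)\le\alpha\,\mathbb E\,d(f,g)$. Lemma 2 gives

$$\alpha\ge1+\frac{N-O(1)}{N(m_C-2)+O(1)},$$

and we let $N\to\infty$.

For $C=2$, take a single instance with label 1. A rule with finite amplification must keep this label, and the true label may be 2. □

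## 4 The Quantile algorithm

Let $P$ be the polytope of arrays $z=(z_{x,i})$, with $x\in S$ and $0\le i\le C$, that satisfy

$$0=z_{x,0}\le z_{x,1}\le\dots\le z_{x,C}=1,\qquad z_{x,i}\ge z_{y,i}\ \text{ whenever } x\le y.$$

A random monotone labeling $h$ gives the point $z_{x,i}=\Pr(h(x)\le i)$ of $P$. Conversely, let $z\in P$ and let $\tau$ be uniform on $(0,1]$. Then the *quantile labeling* $h(x)=\min\{i\mid z_{x,i}\ge\tau\}$ is monotone and has $\Pr(h(x)\le i)=z_{x,i}$. In particular, $P$ is the convex hull of the 0/1 arrays of the monotone labelings.

Algorithm 1 is based on the following linear program:

$$\begin{aligned}&\text{minimize } a\quad\text{subject to}\quad a\ge1,\quad z\in P,\\ &\sum_{x\in S}\big(1-z_{x,g(x)}+z_{x,g(x)-1}\big)\le a\,d(f,g)\quad\text{for all monotone } g.\end{aligned} \tag{3}$$

**Algorithm 1** The Quantile algorithm

```
1: compute an optimal solution (z, a) of (3);
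2: draw τ uniformly from (0,1];
3: for all x ∈ S do
4:    f'(x) = min{ i | z(x,i) ≥ τ };
5: end for
```

The sum in (3) equals $\mathbb E\,d(f',g)$, so we must show that the optimum is at most $\alpha_C$. We will do so by turning the class distributions of any random true labeling into those of a good repair. Two local inequalities govern this transformation.

Fix a number $\theta>\alpha_C-1$. Then $\theta>0$ and

$$\theta\, m_C>1+2\theta. \tag{4}$$

**Definition 3** *Let $0\le s\le t\le1$ and $0\le q\le q'\le1$. The step from $(s,q)$ to $(t,q')$ is called admissible if*

$$(q'-q)(1-t)\le(t-s)(\theta+q'), \tag{L}$$

$$(q'-q)\,s\le(t-s)(\theta+1-q). \tag{R}$$

Both conditions are linear in $q'$ and hold for $q'=q$. So, for given $s,t,q$, the admissible values of $q'$ form an interval $[q,T(s,t,q)]$. Both conditions become weaker when $t$ grows, so $T$ is nondecreasing in $t$. Adding the two conditions shows that $T(s,s,q)=q$.

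A *profile* is a sequence $\mathbf s$ with $0=s_0\le s_1\le\dots\le s_C=1$. Its *greedy sequence* is defined by

$$q_0(\mathbf s)=0,\qquad q_i(\mathbf s)=T(s_{i-1},s_i,q_{i-1}(\mathbf s)).$$

**Lemma 3** *Every profile satisfies $q_C(\mathbf s)=1$.*

**Proof** Suppose that the greedy sequence ends below 1. Steps with $s_{i-1}=s_i$ change nothing, so we delete them. At most $C$ steps remain. By maximality, each of them has equality in (L) or in (R), and we call it L-tight or R-tight accordingly. The right sides of (L) and (R) are now positive. Hence the first step, which has $s=0$, is not R-tight, and the last step, which has $t=1$, is not L-tight.

We claim that an R-tight step from $(s,q)$ to $(t,q')$ is never followed by an L-tight step to $(t',q'')$. Otherwise the first of these steps would give

$$\frac{\theta+1-q'}{t}<\frac{\theta+1-q}{s}=\frac{q'-q}{t-s}\le\frac{\theta+q'}{1-t},$$

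while the second would give

$$\frac{\theta+q'}{1-t}<\frac{\theta+q''}{1-t'}=\frac{q''-q'}{t'-t}\le\frac{\theta+1-q'}{t}.$$

These inequalities contradict each other. So the sequence consists of $j\ge1$ L-tight steps, followed by at least one and at most $C-j$ R-tight steps. Let $(s^*,q^*)$ be the point reached after the first $j$ steps.

Equality in (L) can be written as $\theta+q=(2-r)(\theta+q')$ with $r=(1-s)/(1-t)$. In particular $1\le r<2$. Over the first $j$ steps these ratios have product $1/(1-s^*)$. By Lemma 1a),

$$\theta+q^*\ge\theta\,\psi_j(1-s^*).$$

Equality in (R) can be written as $\theta+1-q'=(2-r)(\theta+1-q)$ with $r=t/s$. Over the remaining steps these ratios have product $1/s^*$, and the final value of $\theta+1-q'$ exceeds $\theta$. We add ratios equal to 1 until there are $C-j$ of them. Then Lemma 1a) gives

$$\theta+1-q^*\ge\theta\,\psi_{C-j}(s^*).$$

Adding the two bounds yields $1+2\theta\ge\theta m_C$, contrary to (4). □

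The greedy sequence need not depend monotonically on the profile, so it does not yet define a monotone labeling. The next lemma removes this defect.

**Lemma 4** *For every $F\in P$ there is a $Q\in P$ such that, for all $x\in S$ and $1\le i\le C$, the step from $(F_{x,i-1},Q_{x,i-1})$ to $(F_{x,i},Q_{x,i})$ is admissible.*

**Proof** Let $\Sigma_x$ be the set of profiles $\mathbf s$ that satisfy $s_k\ge F_{x,k}$ for all $k$ and whose terms all occur as entries of $F$. This set is finite and nonempty. Define

$$Q_{x,i}=\min\{q_i(\mathbf s)\mid \mathbf s\in\Sigma_x\}.$$

Clearly $Q_{x,0}=0$ and $Q_{x,i-1}\le Q_{x,i}$. Lemma 3 gives $Q_{x,C}=1$. If $x\le y$, then $\Sigma_x\subseteq\Sigma_y$, and so $Q_{x,i}\ge Q_{y,i}$. Hence $Q\in P$.

Fix $x$ and $i$, and choose $\mathbf s\in\Sigma_x$ with $q_{i-1}(\mathbf s)=Q_{x,i-1}$. Put

$$s'_k=\min(s_k,F_{x,i-1})\ \text{ for } k<i,\qquad s'_k=F_{x,k}\ \text{ for } k\ge i.$$

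Then $\mathbf s'\in\Sigma_x$ and $s'_{i-1}=F_{x,i-1}$.

We claim that $q_{i-1}(\mathbf s')\le q_{i-1}(\mathbf s)$. This is clear if the two profiles agree below index $i$. Otherwise let $k<i$ be the first index where they differ. Then $s'_k<s_k$, and $\mathbf s'$ is constant from index $k$ to index $i-1$. The two properties of $T$ give

$$q_{i-1}(\mathbf s')=q_k(\mathbf s')\le q_k(\mathbf s)\le q_{i-1}(\mathbf s).$$

By minimality, $q_{i-1}(\mathbf s')=Q_{x,i-1}$. Therefore

$$Q_{x,i-1}\le Q_{x,i}\le q_i(\mathbf s')=T(F_{x,i-1},F_{x,i},Q_{x,i-1}),$$

which says that the step is admissible. □

**Lemma 5** *Let $(F_i)$ and $(Q_i)$ be profiles such that all steps from $(F_{i-1},Q_{i-1})$ to $(F_i,Q_i)$ are admissible. Put $p_i=F_i-F_{i-1}$ and $\pi_i=Q_i-Q_{i-1}$. Then every class $c$ satisfies*

$$1-\sum_ip_i\pi_i\le(1+\theta)(1-p_c).$$

**Proof** Conditions (L) and (R) give, respectively,

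$$Q_i(1-F_i)-Q_{i-1}(1-F_{i-1})=\pi_i(1-F_i)-p_iQ_{i-1}\le p_i(\theta+\pi_i),$$

$$(1-Q_{i-1})F_{i-1}-(1-Q_i)F_i=\pi_iF_{i-1}-p_i(1-Q_i)\le p_i(\theta+\pi_i).$$

Sum the first inequality over $i<c$ and the second over $i>c$. Both sums telescope, and we obtain

$$Q_{c-1}(1-F_{c-1})+(1-Q_c)F_c\le\theta(1-p_c)+\sum_{i\ne c}p_i\pi_i.$$

Both $1-F_{c-1}$ and $F_c$ are at least $p_c$, so the left side is at least $p_c(1-\pi_c)$. Hence $p_c-\sum_ip_i\pi_i\le\theta(1-p_c)$. Now add $1-p_c$ to both sides. □

**Theorem 3** *The Quantile algorithm has amplification $\alpha_C$ on data sets with $C$ classes. Hence $\alpha_C$ is the least amplification of any repair rule.*

**Proof** Let $g$ be any random monotone labeling, and put $F_{x,i}=\Pr(g(x)\le i)$. Take $Q$ from Lemma 4, and let $h$ be its quantile labeling, drawn independently of $g$. Lemma 5 with $c=f(x)$ states that

$$\Pr(h(x)\ne g(x))\le(1+\theta)\Pr(f(x)\ne g(x)).$$

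Summing over $x$, we see that $d(h,g)-(1+\theta)d(f,g)$ has expectation at most 0.

Regard this difference as the payoff in a finite zero-sum game, in which one player chooses a monotone $g$ and the other a monotone $h$. We have shown that every mixed strategy for $g$ has a reply with expected payoff at most 0. By the minimax theorem, one random monotone labeling $h$ satisfies $\mathbb E\,d(h,g)\le(1+\theta)d(f,g)$ for all monotone $g$ simultaneously.

So (3) is feasible with $a=1+\theta$. Since $\theta>\alpha_C-1$ was arbitrary, its optimum is at most $\alpha_C$. Theorem 2 supplies the matching lower bound. □

## 5 The Biased Antichain algorithm

The Quantile algorithm pays no attention to the number of changes. In this section we control both quantities by modifying the Antichain algorithm. Lowering a label and raising a label receive different prices, and these prices are drawn at random.

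As in [12], a *violation pair* is a pair $(x,y)$ with $x\le y$ and $f(x)>f(y)$. These pairs are the arcs of the *violation graph* $G=(V,E)$, where $V$ consists of the instances that occur in some violation pair. The relation $E$ is transitive. An *antichain* is a subset of $V$ that contains no arc.

Following Fulkerson [7], we form a bipartite graph $B$. It has a left copy and a right copy of each instance of $V$. For every $(x,y)\in E$, an edge joins the left copy of $x$ to the right copy of $y$. A *cover* is a set of vertices of $B$ that meets every edge. Informally, a left copy in the cover permits us to lower a label, and a right copy permits us to raise one.

Algorithm 2 has a parameter $\alpha\in[3/2,2]$. Throughout this section,

$$\theta=\alpha-1,\qquad \beta=\frac{\alpha^2}{4(\alpha-1)}=1+\frac{(1-\theta)^2}{4\theta}.$$

**Algorithm 2** The Biased Antichain algorithm

```
1: draw b uniformly from [1/(2θ), 1/θ];
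2: b = max(b, 1 + 1/(2n));
3: choose one side of B by a fair coin;
4: c(v) = 1/(1+b) on that side, c(v) = b/(1+b) on the other side;
5: compute a cover K of minimum total price c(K);
6: R = the instances of S that have no copy in K;
7: f'(x) = f(x) for all x ∈ R;
8: for all x ∈ S\R do
9:    f'(x) = max({1} ∪ { f(y) | y ∈ R, y ≤ x });
10: end for
```

The set $R$ contains no violation pair. Hence the formula in line 9 also gives $f(x)$ for $x\in R$, and $f'$ is monotone. For $\alpha=2$ the bias only breaks ties between covers of minimum size.

**Lemma 6** *For every monotone $g$ there is a cover $K_g$ with $|K_g|\le d(f,g)$ that contains only copies of instances $x$ with $f(x)\ne g(x)$.*

**Proof** The set $A=\{x\in V\mid f(x)=g(x)\}$ is an antichain. Let $D$ be the set of instances with an arc into $A$, which is disjoint from $A$. Put $U=V\setminus(A\cup D)$. Let $K_g$ consist of the left copies of $D$ and the right copies of $U$. If $(x,y)\in E$ and $y\notin U$, then $y\in A\cup D$, and so $x\in D$ by transitivity. Thus $K_g$ is a cover of size $|V\setminus A|$. □

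To describe $K$ we use the known connection between parametric minimum cuts and minimum-norm points; compare Fujishige [6] and the matching skeleton of Goel et al. [8]. We include a proof of the form we need.

Let $(y_v)$ minimize $\frac12\sum_vy_v^2$ subject to $y_v+y_w\ge1$ for all edges $vw$ of $B$. The Karush–Kuhn–Tucker conditions provide numbers $\lambda_e\ge0$ such that

$$y_v=\sum_{e\ni v}\lambda_e\ \text{ for all } v,\qquad y_v+y_w=1\ \text{ whenever } \lambda_{vw}>0. \tag{5}$$

An edge with $\lambda_e>0$ is called *active*. So $y_v>0$ exactly when $v$ lies on an active edge.

**Lemma 7**
*a) If $y_v>0$, then $(1-y_v)/y_v$ is a quotient of two integers from $\{1,\dots,n\}$.*
*b) With probability 1, the cover in line 5 is $K=\{v\mid y_v>c(v)\}$.*

**Proof** a) Consider a connected component of the graph of active edges, with $n_1$ left and $n_2$ right vertices. By (5), $y$ has a constant value $a$ on the left and the value $1-a$ on the right. Moreover $n_1a=n_2(1-a)$, since both sides equal the sum of the $\lambda_e$ in the component.

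b) The only value that $b$ can take with positive probability is $1+1/(2n)$, which is not a quotient as in a). So with probability 1 we have $y_v\ne c(v)$ for all $v$.

Put $K^*=\{v\mid y_v>c(v)\}$. On each edge $vw$ we have $c(v)+c(w)=1\le y_v+y_w$. Hence $K^*$ is a cover, and it contains exactly one end of each active edge. Give an active edge $e=vw$ the value

$$\xi_e=\lambda_e\min\big(c(v)/y_v,\ c(w)/y_w\big),$$

and give the other edges the value 0. The minimum is attained only at the end that lies in $K^*$. By (5), the sum $\sum_{e\ni v}\xi_e$ therefore equals $c(v)$ if $v\in K^*$, and is smaller than $c(v)$ otherwise. So any cover $K'$ satisfies

$$c(K')\ge\sum_{v\in K'}\sum_{e\ni v}\xi_e\ge\sum_e\xi_e=c(K^*).$$

The first inequality is strict unless $K'\subseteq K^*$. As all prices are positive, $K^*$ is the only cover of minimum price. □

**Theorem 4** *For $3/2\le\alpha\le2$ and any number of classes, the Biased Antichain algorithm has amplification at most $\alpha$ and change ratio at most $\alpha^2/(4(\alpha-1))$.*

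**Proof** Put $\varphi_v=\Pr(v\in K)$. By Lemma 7, $\varphi_v=0$ if $y_v=0$.

Let $vw$ be an active edge with $\rho=y_w/y_v\ge1$. Then $\varphi_v+\varphi_w=1$. If $\rho=1$, both probabilities are $1/2$. If $\rho>1$, then $\rho\ge1+1/n$ by Lemma 7a). In that case $v\in K$ exactly when the side of $v$ is chosen and $b>\rho$, so

$$\varphi_v=\max(0,1-\theta\rho).$$

In both cases we have

$$\varphi_v\le\theta/\rho,\qquad \varphi_w\le\theta\rho,\qquad \rho\varphi_v+\varphi_w=1+(\rho-1)\varphi_v\le\beta.$$

For $\rho=1$ this follows from $\theta\ge1/2$. For $\rho>1$, the first inequality follows from $\theta(\rho+1/\rho)\ge2\theta\ge1$, the second is immediate, and the third follows from $(1-\theta\rho)(\theta\rho-\theta)\le(1-\theta)^2/4$. We rewrite these inequalities as

$$\frac{\varphi_v}{y_v}\le\frac\theta{y_w},\qquad \frac{\varphi_w}{y_w}\le\frac\theta{y_v},\qquad \frac{\varphi_v}{y_v}+\frac{\varphi_w}{y_w}\le\frac{\beta}{\max(y_v,y_w)}. \tag{6}$$

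Now let $g$ be monotone. Every edge has an end in $K_g$. Summing over the active edges and using (5) and (6), we find

$$\mathbb E|K\setminus K_g|=\sum_e\lambda_e\sum_{v\in e\setminus K_g}\frac{\varphi_v}{y_v}\le\theta\sum_e\lambda_e\sum_{v\in e\cap K_g}\frac1{y_v}\le\theta|K_g|,$$

$$\mathbb E|K|=\sum_e\lambda_e\sum_{v\in e}\frac{\varphi_v}{y_v}\le\beta\sum_e\lambda_e\sum_{v\in e\cap K_g}\frac1{y_v}\le\beta|K_g|.$$

Every changed instance has a copy in $K$, so $d(f',f)\le|K|$. If its old label agreed with $g$, this copy lies outside $K_g$, so $d(f',g)\le d(f,g)+|K\setminus K_g|$. Both claims now follow from $|K_g|\le d(f,g)$. □

The extra changes cannot be avoided.

**Theorem 5** *Suppose that a repair rule for $C$ classes has amplification at most $\alpha$, and that $\gamma=\alpha+1/(C-1)\le2$. Then its change ratio is at least $\gamma^2/(4(\gamma-1))$, even on data sets with one attribute.*

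**Proof** Let $\rho\ge1$ be rational. Take a chain that consists of a block $X$ of $N$ instances with label 2, followed by a block $Y$ of $\rho N$ instances with label 1. It can be repaired with $N$ changes.

Let $e$ and $e'$ be the expected fractions of $X$ and $Y$ that the rule leaves unchanged. No monotone labeling keeps labels in both blocks, so $e+e'\le1$. The change ratio is therefore at least

$$(1-e)+\rho(1-e')\ge1+e(\rho-1).$$

Let $g$ equal 2 on $X$, and let it equal one uniformly chosen class from $\{2,\dots,C\}$ on all of $Y$. Then $g$ is monotone and $d(f,g)=\rho N$. Each label that the rule gives in $Y$ is correct with probability at most $1/(C-1)$. Hence

$$(1-e)N+\Big(1-\frac1{C-1}\Big)\rho N\le\mathbb E\,d(f',g)\le\alpha\rho N,$$

that is, $e\ge1-(\gamma-1)\rho$. So the change ratio is at least $1+(1-(\gamma-1)\rho)(\rho-1)$.

Theorem 2 gives $\gamma>1$. Letting $\rho$ tend to $\gamma/(2(\gamma-1))\ge1$, we obtain the stated bound. □

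Let $C\to\infty$ in Theorems 2 and 5, and combine them with Theorem 4. For $\alpha\le2$, amplification at most $\alpha$ and change ratio at most $\beta'$ can be guaranteed for all numbers of classes if and only if

$$\alpha\ge\frac32\qquad\text{and}\qquad\beta'\ge\frac{\alpha^2}{4(\alpha-1)}.$$

## 6 The runtime complexity of the two algorithms

For the Biased Antichain algorithm we count comparisons of instances, arithmetic operations and random draws at unit cost. Building the violation graph takes $O(n^2)$ steps. Line 5 is one minimum cut problem: join a source to the left vertices and the right vertices to a sink, with capacities $c(v)$, and direct the edges of $B$ from left to right with infinite capacity. This takes $O(|V|^3)$ steps by the method of [9]. The relabeling takes $O(n^2)$ steps. The total is $O(n^2+|V|^3)$, independent of $C$, which is also the bound for the Antichain algorithm in [12]. The numbers $y_v$ and $\lambda_e$ occur only in the analysis.

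The program (3) has $O(nC)$ variables, and its coefficients are integers of absolute value at most $n$. It may have exponentially many constraints. However, for fixed $(z,a)$, the amount by which the constraint for $g$ is violated is an affine function of the 0/1 array of $g$. A most violated constraint is therefore found by computing an optimal vertex of $P$, a polytope with $O(n^2C)$ defining inequalities. A linear program with coefficients of polynomial size and a polynomial separation algorithm can be solved in polynomial time [10]. So the Quantile algorithm runs in time polynomial in $n$ and $C$.

## 7 Conclusion and future work

We have determined how far the repair methods of [12] can be improved when they are judged by the worst-case number of wrong labels they leave. Minimizing the number of changes gives amplification 2, and with three or more classes no deterministic rule does better. With randomization the optimum is exactly $\alpha_C$. The worst case already occurs with a single attribute.

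Part of this gain is available at the cost of one maximum flow problem. In expectation, one percent more changes than the minimum suffice for amplification 1.82, and one eighth more suffice for amplification $3/2$.

Several questions remain. Our trade-off is exact only for guarantees that hold for all $C$, and we have not determined it for a fixed number of classes. It would also be useful to attain $\alpha_C$ by a combinatorial algorithm instead of a linear program. Finally, our lower bounds concern arbitrary noise, and smaller factors may be possible under a specific random noise model.

## References

[1] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[2] V. Chernozhukov, I. Fernández-Val, and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96:559–575, 2009.

[3] M. Derakhshan, N. Durvasula, and N. Haghtalab. Stochastic minimum vertex cover in general graphs: a 3/2-approximation. arXiv:2302.02567, 2023.

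[4] M. Derakhshan, A. Ghasemi, and R. Rajaraman. One-way communication complexity of minimum vertex cover in general graphs. arXiv:2505.00164, 2025.

[5] A. Feelders, M. Velikova, and H. Daniels. Two polynomial algorithms for relabeling non-monotone data. Technical Report UU-CS-2006-046, Utrecht University, 2006.

[6] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[7] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the American Mathematical Society*, 7:701–702, 1956.

[8] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[9] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35:921–940, 1988.

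[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] W. Kotłowski and R. Słowiński. On nonparametric ordinal classification with monotonicity constraints. *IEEE Transactions on Knowledge and Data Engineering*, 25:2576–2589, 2013.

[12] W. Pijls and R. Potharst. Repairing non-monotone ordinal data sets by changing class labels. Econometric Institute Report EI 2014-29, Erasmus University Rotterdam, 2014.

[13] M. Rademaker, B. De Baets, and H. De Meyer. Optimal monotone relabelling of partially non-monotone ordinal data. *Optimization Methods and Software*, 27:17–31, 2012.

[14] Q. F. Stout. $L_0$ isotonic regression with secondary objectives. arXiv:2106.00279, 2021.
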